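\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\algname{LDF-Join}
\def\filname{Plane-Filter}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{LDF-Join: Locally Data-Dependent Filtering for Optimal\\ One-Round All-Pairs Similarity Under Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed similarity join should finish after one round of communication and should overload no machine, however skewed the data. We determine the optimal load exponent for this task. Suppose that $N\ge 2p^2$ unit vectors are split among $p$ processors, that all pairs with cosine similarity at least $\tau$ must be reported, and that no vector has similarity above $\sigma$ with more than $N/p^2$ vectors. For all $0<\sigma<\tau<1$, the best possible one-round load is
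\[
\frac Np\cdot p^{\frac{1-\tau}{2(1-\sigma)}},
\]
up to factors of $p^{\eps}$ and $\poly(\log N)$. For Euclidean distance with gap $c$, the overhead over $N/p$ is $p^{1/(2c^2)}$. The best previous overhead was $p^{1/(c^2+1)}$, and it required several rounds.

Our algorithm, \algname{}, attains the exponent of optimal data-dependent hashing with no coordination. Each processor adapts its filters to its own data, and close pairs meet even when their two processors have adapted differently. The lower bound holds for arbitrary messages, and we show that routing each vector on its own is polynomially worse. We also find the exact exponent when only the total number of pairs above $\sigma$ is bounded. In that case, one round can beat hash-join polynomially if and only if $\sigma<\tau^2$.
\end{abstract}

\section{Introduction}

The all-pairs similarity problem asks for every pair of records whose cosine similarity reaches a threshold $\tau$. Rashtchian, Sharma and Woodruff~\cite{RSW} studied it on large clusters, motivated by recommender systems in which $\tau$ is small and some dimensions are extremely popular. Their work points to three requirements.
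\begin{enumerate}
\item {\bf One Round.} Processors communicate once, with no earlier phase for collecting statistics.
\item {\bf Balance Under Skew.} The busiest processor receives little data, even when the records share popular dimensions or form clusters.
\item {\bf Every Threshold.} The guarantee applies to low similarity as well as to near-duplicates.
\end{enumerate}
Hash-join, which brings all pairs together, has load $N/\sqrt p$ on every input. How much better can an algorithm do while meeting these requirements?

The LSF-Join algorithm of~\cite{RSW} routes each record through random filters that are fixed in advance. Its analysis bounds the expected load of a processor, which need not control the maximum load when many records pass the same filter. In sequential search, one deals with such structure by making the filters depend on the data~\cite{AR15,MMP}. This seems to conflict with the first requirement, as~\cite{RSW} observe for the method of~\cite{MMP}. Two processors that hold different data will build different filters, and then nothing appears to send a close pair to the same place.

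We show that the processors do not need to agree. In our scheme, which we call {\em locally data-dependent filtering} (LDF), each processor recenters its own records. A geometric lemma shows that a close pair still survives a common filter, and that disagreement about the centers costs nothing in the exponent. We then prove that no one-round protocol has a better exponent.

\subsubsection*{Problem Set-up}

The input consists of $N$ {\em records}, which are unit vectors in $\mathbb R^M$, $M\ge2$, with distinct identifiers. A set is represented by its normalized indicator vector, so this includes the set similarity problem of~\cite{RSW}. We use the massively parallel computation model~\cite{BKS}. The records are split arbitrarily into $p$ {\em batches} of size $n=N/p$, one per processor. Using its batch and shared randomness, each processor sends a message to every other processor. Then each processor outputs some pairs of identifiers. The union of the outputs must be exactly the set of {\em close} pairs, those with $\ip xy\ge\tau$. The {\em load} is the largest amount of data that any processor receives.

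Some promise on the input is needed, since all pairs might be close. Fix a background level $\sigma$ with $0<\sigma<\tau<1$, and call two records {\em related} if $\ip xy>\sigma$. We consider two promises.
\begin{itemize}
\item[(D)] {\em Bounded degree.} Each record is related to at most $\Delta$ records, counting itself.
\item[(T)] {\em Bounded total.} At most $N$ pairs of distinct records are related.
\end{itemize}
Both allow a dimension to occur in every record, and both allow similarities between $\sigma$ and $\tau$. Define
\begin{equation}\label{eq:kappa}
\kappa_D=\frac{\tau-\sigma}{1-\sigma},\qquad
\kappa_T=\sqrt{\frac{\max\{\tau^2-\sigma,\,0\}}{1-\sigma}} .
\end{equation}
For either value of $\kappa$, put
\[
\lambda=\frac{1+\kappa}2,\qquad \rho=\frac{1-\kappa}{1+\kappa},\qquad\text{so that}\quad \lambda(1+\rho)=1 .
\]
We always have $\kappa_T<\kappa_D$, because $\kappa_D^2-\frac{\tau^2-\sigma}{1-\sigma}=\frac{\sigma(1-\tau)^2}{(1-\sigma)^2}>0$. Hidden constants may depend on $\sigma$, $\tau$ and an arbitrarily small constant $\eps>0$.

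\subsubsection*{Our Contributions}

Our main result is that, up to factors of $p^\eps$ and $\poly(\log N)$, the optimal one-round load is
\[
N/p^{\lambda_D}\ \text{ under (D), for }\Delta\ge2,\ N\ge\Delta p^2,
\qquad\text{and}\qquad
N/p^{\lambda_T}\ \text{ under (T), for }N\ge p^3 .
\]
The upper bounds (Theorem~\ref{thm:upper}) hold for worst-case inputs in any dimension, and the algorithm forwards whole records. The lower bounds (Theorem~\ref{thm:lower}) count bits, so they also cover protocols that sketch, aggregate or encode their batches.

Table~\ref{tab:compare} compares the result with earlier bounds. With one round, \algname{} improves polynomially on the multi-round algorithm of Hu, Yi and Tao~\cite{HYT} for cosine similarity of vectors and for Euclidean and Hamming distance. For $\sigma<\tau/2$, its maximum load is polynomially smaller than the expected load of LSF-Join. For constant $\Delta$, its total work has the same exponent as the best sequential hashing algorithm (Theorem~\ref{thm:work}).

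\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\toprule
 & Rounds & Load bounded & Cosine & Euclidean, gap $c$\\
\midrule
Hash-join & 1 & maximum & $\frac12$ & $\frac12$\\
LSF-Join~\cite{RSW} (sets, $p$ repetitions) & 1 & expected & $\frac{1-\tau}{2-\tau}$ & n/a\\
Hu, Yi and Tao~\cite{HYT} (with the best LSH) & $O(1)$ & maximum & $\frac{(1-\tau)(1+\sigma)}{2(1-\tau\sigma)}$ & $\frac1{c^2+1}$\\
\midrule
\algname{} & 1 & maximum & $\frac{1-\tau}{2(1-\sigma)}$ & $\frac1{2c^2}$\\
Lower bound for all protocols & 1 & maximum & $\frac{1-\tau}{2(1-\sigma)}$ & $\frac1{2c^2}$\\
\bottomrule
\end{tabular}
\caption{The exponent $\gamma$ in the load $(N/p)\cdot p^{\gamma\pm\eps}$ under promise (D), ignoring logarithms.}
\label{tab:compare}
\end{table}

The exact exponents give two separations, for every $\sigma$ and $\tau$. First, it is necessary to look at the batch. A protocol that routes each record on its own, as LSF-Join does, cannot beat the exponent $\lambda_T$ even under (D). At $\tau=1/2$ and $\sigma=1/4$, such protocols need load about $N/p^{1/2}$, while ours has load about $N/p^{2/3}$. Second, under (T), two rounds are polynomially better than one (Theorem~\ref{thm:two}). Here one round has a phase transition at $\sigma=\tau^2$. This is the Johnson bound of coding theory: it is the level at which a single vector can be close to unboundedly many mutually unrelated vectors.

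The upper bounds apply to sets at all thresholds. The lower bound under (D) applies to sets when $\sigma>1/2$. For smaller $\sigma$, and under (T), it uses general vectors, and we do not claim optimality for inputs restricted to sets.

\subsubsection*{Related Work}

Hu, Yi and Tao~\cite{HYT} turn a locality sensitive hash (LSH) family with exponent $\rho'$ into a constant-round join. Its load is $N/p^{1/(1+\rho')}$ plus terms that depend on the numbers of close and related pairs. McCauley and Silvestri~\cite{MS} improve the dependence on the close pairs. For data-independent Euclidean LSH, $\rho'=1/c^2$ is optimal~\cite{AI,OWZ}. Beame and Rashtchian~\cite{BR} prove upper and lower bounds on the one-round maximum load for small Hamming distances, for protocols that route each record on its own. McCauley, Mikkelsen and Pagh~\cite{MMP} exploit skew sequentially, for sets drawn from a known product distribution. Filters designed for sparse sets~\cite{CP,AK} can have smaller exponents than filters for general vectors.

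The exponent $\rho_D$, which becomes $1/(2c^2-1)$ in Euclidean space, is that of the data-dependent hashing of Andoni and Razenshteyn~\cite{AR15}. From that work and from~\cite{ALRW} we take the plan of alternating between recentering and filtering. In both, one party builds the structure, and the two points of a close pair are recentered around the same center. Our task is to do without this agreement. Spherical filters come from~\cite{BDGL,Chr}; see~\cite{Tour} for a recent account. Our clustering step is a standard energy increment argument in the style of~\cite{FK}. Our survival test depends on the index of a shared random sample, as in the Poisson matching lemma~\cite{LA}.

Hypercontractivity is the usual source of lower bounds for hashing and near neighbor search~\cite{MNP,PTW,AR16}, and it has been applied to simultaneous protocols~\cite{BGI}. Beame, Koutris and Suciu~\cite{BKS} prove one-round bounds in bits for relational joins by counting the tuples that a receiver knows. We replace known tuples by a weaker notion, because a few bits about a vector can already be useful for estimating similarity.

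\section{The \algname{} Algorithm}\label{sec:alg}

Each processor turns its batch into a collection of labeled {\em survival sets}. A shared random function assigns every label to a processor, which receives all sets with that label and reports the close pairs it sees. We need the sets to be small and each record to lie in few of them. We also need the two records of a close pair to lie in sets with the same label.

We treat the two promises together, with $\kappa,\lambda,\rho$ taking the corresponding values. Under (T) we assume $\sigma<\tau^2$, since otherwise $\lambda_T=1/2$ and hash-join suffices. Under (T) we also set $\Delta=p$, and each processor broadcasts and removes every record that is related to more than $\Delta$ records of its batch. At most $2N/p$ records are broadcast in total, and each close pair containing one is found by the holder of the other record. Under either promise, we may now assume that
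\begin{equation}\label{eq:local}
\text{every record is related to at most $\Delta$ records of its own batch.}
\end{equation}
Finally, $\rho$ is continuous in $\sigma$, so we may raise $\sigma$ by a small constant $\delta_0$ and absorb the loss into $\eps$. In this section and the next, $\sigma$ denotes the raised value. The word ``related'' keeps its original meaning, which is now an inner product above $\sigma-\delta_0>0$.

\subsection{Constructing the Survival Sets}

\paragraph{Naive recentering.} A spherical filter draws a Gaussian vector $g$ and keeps the records with $\ip gx\ge t$. If the records have a large mean $c$, then filters that point toward $c$ keep too many of them. The obvious repair is to apply the filter to $x-c$ instead, with each processor using its own mean. Suppose that $\ip xy=\tau$, that the two means $c,c'$ have squared norm $\sigma$, and that both have inner product $\sigma$ with $x$ and with $y$. The recentered pair has cosine similarity $(\tau-2\sigma+\ip c{c'})/(1-\sigma)$. This equals $\kappa_D$ if $c=c'$, and it is smaller otherwise. So the obvious repair loses in the exponent.

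\paragraph{Axes.} We keep the direction of the center and let the filter use it too. An {\em axis} for a record $x$ is a unit vector $z$ such that $\alpha=\ip xz$ lies in $[0,\sqrt\sigma]$. It determines a {\em residual} and a {\em plane},
\[
u_x=\frac{x-\alpha z}{\sqrt{1-\alpha^2}},\qquad \Pi_x=\mathrm{span}\{x,z\}.
\]
Let $P_x$ be the orthogonal projection onto $\Pi_x$. The axis is {\em safe} if $\alpha\ip yz\le\sigma$ for every record $y$ of the whole input. Lemma~\ref{lem:axes} will compute axes for a set $S$ so that no direction is noticeably correlated with many of the residuals.

\subsection{The \filname{} Method}

The processors share independent standard Gaussian vectors $g_1,\dots,g_F\in\mathbb R^M$. A record $x$ survives filter $i$ if
\begin{equation}\label{eq:test}
\ip{g_i}{u_x}\ge t\qquad\text{and}\qquad i\le R\exp\big(\|P_xg_i\|^2/2\big).
\end{equation}
The first test keeps the survival sets small. The second keeps the number of copies of $x$ small. It allows $x$ to use a filter far down the list, provided that the filter has a large component anywhere in the plane $\Pi_x$. This extra dimension of freedom is what lets two records with different axes find a common filter.

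Algorithm~\ref{alg:filter} enforces both size bounds by discarding whatever violates them. Algorithm~\ref{alg:main} applies it recursively, and computes new axes inside every survival set.

\begin{algorithm}[t]
\caption{\ One Filtering Step on One Processor}\label{alg:filter}
\begin{algorithmic}[1]
\Function{\filname{}}{$S$; $g_1,\dots,g_F$}
\State Compute axes for $S$ by Lemma~\ref{lem:axes}
\State For $x\in S$, let $I_x$ be the set of $i\in[F]$ that satisfy \eqref{eq:test}
\State If $|I_x|>R_1$, set $I_x\gets\emptyset$\label{line:copies}
\State For $i\in[F]$, let $S_i\gets\{x\in S: i\in I_x\}$
\State If $|S_i|>20\theta|S|+10C\Delta$, set $S_i\gets\emptyset$\label{line:cap}
\State \Return $S_1,\dots,S_F$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\ \algname{}, as Run by Each Processor}\label{alg:main}
\begin{algorithmic}[1]
\For{$j=1,\dots,J$}
\State Start with one set, the batch, with label $(j)$
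\For{$h=1,\dots,K$}
\State Read $g_1,\dots,g_F$ from the shared randomness reserved for $(j,h)$
\State Replace each nonempty set $S$ by \Call{\filname{}}{$S$; $g_1,\dots,g_F$}
\State Give $S_i$ the label of $S$ followed by $i$
\EndFor
\EndFor
\State Send each final set to processor $H(\text{its label})$, where $H$ is a shared random function into $[p]$
\State Output all close pairs among the records held or received
\end{algorithmic}
\end{algorithm}

\subsubsection{Setting the Parameters}

Let $\bar\rho=\rho+\eps/2$, and let $V$ be the constant that Lemma~\ref{lem:geometry} gives for $\bar\rho$. For a large constant $t$, set
\begin{gather*}
T=t+4,\qquad \theta=e^{-(t-1)^2/2},\qquad R=2e^{\bar\rho T^2/2+6TV},\\
F=\big\lceil 2e^{T^2V^2/2+2TV}\big\rceil,\qquad R_1=100R(1+\ln F).
\end{gather*}
As $t\to\infty$, the ratio $\ln(3R_1)/\ln\frac1{20\theta}$ tends to $\bar\rho$. We can therefore fix $t>1$ such that
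\begin{equation}\label{eq:key}
20\theta\le\tfrac12\qquad\text{and}\qquad 3R_1\le(20\theta)^{-(\rho+\eps)} .
\end{equation}
We apply Lemma~\ref{lem:axes} with $\eta=\min\{\theta,1/(TV)\}$, and $C$ is the resulting constant. The remaining parameters depend on the factor $B\ge1$ by which a batch should shrink:
\[
K=\Big\lceil \ln B\big/\ln\tfrac1{20\theta}\Big\rceil,\qquad J=\lceil 3^{K+1}\ln N\rceil .
\]
The algorithm uses $B=p^\lambda$.

\section{Theoretical Guarantees}\label{sec:theory}

We first construct the axes. They are directions of averages of many records, and under (D) no record anywhere in the input can be strongly correlated with such an average. This is why a processor can find safe axes without seeing the other batches.

\begin{lemma}\label{lem:axes}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Given a subset $S$ of a batch, one can compute axes for its records, from $S$ alone, such that for every unit vector $w$,
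\[
|\{x\in S:\ip w{u_x}>\eta\}|\le\eta|S|+C\Delta .
\]
Under (D), these axes are safe.
\end{lemma}
\begin{proof}
Let $\delta=\min\{\eta/3,\ \eta\sqrt{1-\sigma}/2,\ \delta_0/2\}$. We maintain a partition of $S$ into cells, starting with one cell. A cell with mean $c$ is {\em flat} if, for every unit vector $w$, the average of $\ip w{x-c}^2$ over the cell is at most $\delta^3$. Let $\Phi$ be the sum of the squared distances from the records to the means of their cells. Initially $\Phi\le|S|$.

Suppose that $w$ shows a cell $Q$ not to be flat, and let $X=\ip w{x-c}$ for a uniform $x\in Q$. Since $|X|\le2$, we have $\E|X|\ge\delta^3/2$. Splitting $Q$ according to whether $X\ge0$ lowers $\Phi$ by at least
\[
|Q|\cdot\E\big[\E[X\mid 1_{X\ge0}]^2\big]\ \ge\ |Q|\,(\E|X|)^2\ \ge\ |Q|\,\delta^6/4 .
\]
As long as the cells that are not flat contain more than $\delta|S|$ records, split all of them. This stops within $4/\delta^7$ passes, leaving at most $2^{4/\delta^7}$ cells.

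Call $x$ {\em regular} if its cell is flat, has at least $\Delta/\delta$ records, and has a mean $c$ with $|\ip{x-c}c|\le\delta\|c\|$. By Chebyshev's inequality, the last condition fails for at most a $\delta$ fraction of a flat cell. So at most $2\delta|S|+C\Delta$ records are not regular, where $C=2^{4/\delta^7}/\delta$.

If $x$ is regular and $\|c\|>\delta$, let $z=c/\|c\|$. Otherwise let $z$ be any unit vector orthogonal to $x$, which is trivially a safe axis. In both cases $\alpha=\ip xz\ge0$, and every regular $x$ satisfies $\|\alpha z-c\|\le\delta$.

Let $x$ be regular. Let $y$ be $x$ itself or, under (D), any record of the input. By \eqref{eq:local} or by (D), $y$ is related to at most a $\delta$ fraction of the cell of $x$. Hence
\[
\alpha\ip yz\le\ip yc+\delta\le(\sigma-\delta_0+\delta)+\delta\le\sigma .
\]
Taking $y=x$ gives $\alpha^2\le\sigma$, so $z$ is an axis. The other choices of $y$ show that it is safe under (D).

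Finally, fix a unit vector $w$. At most $\delta|S|$ regular records have $\ip w{x-c}>\delta$, again by Chebyshev's inequality. Every other regular record has $\ip w{u_x}\le2\delta/\sqrt{1-\sigma}\le\eta$. Since $3\delta\le\eta$, the lemma follows.
\end{proof}

The next lemma is the heart of the analysis. For two records with unrelated axes, it finds a direction $v$ that suits both. A filter near $Tv$ passes the first test in \eqref{eq:test} if $\ip v{u_x}\ge1$. The number of copies of $x$ needed to reach such a filter is governed by the part of $v$ outside $\Pi_x$.

\begin{lemma}\label{lem:geometry}
For every $\bar\rho>\rho$ there is a constant $V\ge1$ with the following property. Let $x,y$ be a close pair with axes $z,z'$, which under (D) are safe. Then some vector $v$ with $\|v\|\le V$ satisfies
\[
\ip v{u_x}\ge1,\qquad \ip v{u_y}\ge1,\qquad \dist(v,\Pi_x)^2\le\bar\rho,\qquad \dist(v,\Pi_y)^2\le\bar\rho .
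\]
\end{lemma}
\begin{proof}
Write $\alpha=\ip xz$, $\alpha'=\ip y{z'}$, $\alpha_0=\sqrt\sigma$ and $s_0=\sqrt{1-\sigma}$. Let $e\perp x$ be the unit vector with $z=\alpha x+\sqrt{1-\alpha^2}\,e$. Then
\begin{equation}\label{eq:coords}
u_x=\sqrt{1-\alpha^2}\,x-\alpha e,\qquad \dist(v,\Pi_x)^2=\|v\|^2-\ip vx^2-\ip ve^2 .
\end{equation}
In particular, if $\ip vx\ge0$ and $\alpha\le a\le1$, then
\begin{equation}\label{eq:mono}
\ip v{u_x}\ge\sqrt{1-a^2}\,\ip vx-a\,|\ip ve| .
\end{equation}
Define $e'$ from $y$ and $z'$ in the same way, so that \eqref{eq:coords} and \eqref{eq:mono} also hold for $y,\alpha',e'$. Put
\[
z(a)=ax+\sqrt{1-a^2}\,e,\qquad z'(a)=ay+\sqrt{1-a^2}\,e' .
\]

\medskip\noindent{\bf Case 1: $\ip y{z(\alpha_0)}\ge\alpha_0$ or $\ip x{z'(\alpha_0)}\ge\alpha_0$.}
By symmetry, assume the former. Let $\tilde\alpha$ be the least number in $[\alpha,\alpha_0]$ for which $\tilde z=z(\tilde\alpha)$ has $\beta:=\ip y{\tilde z}\ge\alpha_0$. Either $\tilde z=z$ or $\beta=\alpha_0$, so under (D) we have $\tilde\alpha\beta\le\sigma<\tau$. Under (T) we have $\tilde\alpha\beta\le\sqrt\sigma<\tau$.

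Let $\tilde s=\sqrt{1-\tilde\alpha^2}$ and $q=\sqrt{1-\beta^2}$. Since $\tau\le\ip xy\le\tilde\alpha\beta+q$, the number $q$ is at least a positive constant. Write $x=\tilde\alpha\tilde z+\tilde s\tilde x$ and $y=\beta\tilde z+q\tilde y$ with unit vectors $\tilde x,\tilde y\perp\tilde z$, and let $\tilde\kappa=\ip{\tilde x}{\tilde y}$. Then
\[
\tau\le\tilde\alpha\beta+\tilde sq\tilde\kappa ,
\]
so $\tilde\kappa>0$. We claim that $\tilde\kappa\ge\kappa$. Under (D), the Cauchy--Schwarz inequality gives $\tilde sq\le1-\tilde\alpha\beta$, so $\tilde\kappa\ge(\tau-\tilde\alpha\beta)/(1-\tilde\alpha\beta)\ge\kappa_D$. Under (T), it gives $\tau^2\le\tilde\alpha^2+\tilde s^2\tilde\kappa^2$, so $\tilde\kappa^2\ge(\tau^2-\tilde\alpha^2)/(1-\tilde\alpha^2)\ge\kappa_T^2$. Thus $\tilde\rho:=(1-\tilde\kappa)/(1+\tilde\kappa)\le\rho\le1$.

Let $w=(\tilde x+\tilde y)/(1+\tilde\kappa)$, so that $\ip w{\tilde x}=\ip w{\tilde y}=1$ and $\|w\|^2=1+\tilde\rho$. For $\nu\ge0$, consider
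\[
v=w+\frac{\beta+\nu}q\,\tilde z .
\]
Every such $v$ suits $x$. Indeed, $\Pi_x=\mathrm{span}\{\tilde z,\tilde x\}$, so $\dist(v,\Pi_x)^2=\tilde\rho$. Also $\ip vx\ge0$. Since $e=\tilde s\tilde z-\tilde\alpha\tilde x$ and $\beta\ge\tilde\alpha$, we have $\ip ve\ge\tilde s\beta/q-\tilde\alpha\ge0$. Hence \eqref{eq:mono} with $a=\tilde\alpha$ gives $\ip v{u_x}\ge\ip v{\tilde sx-\tilde\alpha e}=\ip v{\tilde x}=1$.

We now choose $\nu$ to suit $y$. Let $m=q\tilde z-\beta\tilde y$ and $h=w-\tilde y$. The vectors $y,m,h$ are orthogonal, with $\|m\|=1$ and $\|h\|^2=\tilde\rho$, and
\[
v=\frac{1+\beta\nu}q\,y+\nu m+h .
\]
Put $\pi(\nu)=\ip v{e'}=\nu\ip m{e'}+\ip h{e'}$. By \eqref{eq:coords}, and by \eqref{eq:mono} with $a=\beta\ge\alpha'$,
\[
\dist(v,\Pi_y)^2=\tilde\rho+\nu^2-\pi(\nu)^2,\qquad \ip v{u_y}\ge1+\beta\big(\nu-|\pi(\nu)|\big).
\]
Fix $\delta\in(0,1)$ with $\rho/(1-\delta)^2\le\bar\rho$, and let $\zeta=|\ip h{e'}|$. If $\zeta\le\delta$, take $\nu=0$. Otherwise, note that $|\ip m{e'}|\le\sqrt{1-\zeta^2}\le1-\zeta^2/2$, because $m\perp h$ and $\|h\|\le1$. So $|\pi(\nu)|-\nu$ is positive at $\nu=0$ and nonpositive at $\nu=2/\zeta$, and we take $\nu\le2/\delta$ with $|\pi(\nu)|=\nu$.

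With either choice, $\dist(v,\Pi_y)^2\le\rho$, $\ip v{u_y}\ge1-\delta$ and $\|v\|\le\sqrt2+(1+2/\delta)/q$. The vector $v/(1-\delta)$ satisfies the lemma.

\medskip\noindent{\bf Case 2: $\ip y{z(\alpha_0)}<\alpha_0$ and $\ip x{z'(\alpha_0)}<\alpha_0$.}
Now $\gamma=\ip xy<1$. Let
\[
k=\sqrt{\frac{1-\gamma}{1+\gamma}},\qquad v_0=\frac{x+y}{1+\gamma},\qquad a_0=\frac{\alpha_0k}{s_0},\qquad b_0=\sqrt{1-a_0^2}.
\]
Here $a_0^2\le\frac{\sigma(1-\tau)}{(1-\sigma)(1+\tau)}$, which is a constant less than $1$. We have $\ip{v_0}x=\ip{v_0}y=1$ and $\|v_0\|^2=1+k^2$. So we can write $\ip{v_0}e=ak$ and $\ip{v_0}{e'}=a'k$ with $a,a'\in[-1,1]$. The first assumption of this case says $s_0\ip ye<\alpha_0(1-\gamma)$, that is, $a<a_0$. The second says $a'<a_0$. By symmetry, assume $|a|\ge|a'|$.

It suffices to find a number $\pi\in[0,k]$ and a vector $v$ of bounded norm such that
\begin{equation}\label{eq:goal}
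\ip vx=\ip vy=1,\qquad \ip ve,\ \ip v{e'}\le\pi,\qquad \dist(v,\Pi_x),\ \dist(v,\Pi_y)\le\frac{k-a_0\pi}{b_0}.
\end{equation}
Indeed, by \eqref{eq:coords}, both $\ip v{u_x}$ and $\ip v{u_y}$ are then at least $s_0-\alpha_0\pi=(s_0/k)(k-a_0\pi)\ge s_0(1-a_0)$. After we divide $v$ by $s_0-\alpha_0\pi$, its norm is still bounded, and both squared distances are at most
\[
\frac{k^2}{s_0^2b_0^2}=\frac{1-\gamma}{1+\gamma-2\sigma}\le\frac{1-\tau}{1+\tau-2\sigma}=\rho_D\le\rho .
\]

If $a\le0$, take $v=v_0$ and $\pi=|a'|k$. Both distances are at most $k\sqrt{1-a'^2}$, and \eqref{eq:goal} follows from $b_0\sqrt{1-a'^2}+a_0|a'|\le1$.

If $0<a<a_0$, let $b=\sqrt{1-a^2}$. The unit vector $(v_0-x)/k$ lies in $\mathrm{span}\{x,y\}$ and is orthogonal to $x$. So $e=a(v_0-x)/k+bf$ for a unit vector $f$ orthogonal to $x$ and $y$. Consider $v=v_0-\nu f$ for $0\le\nu\le ak/b$. Over this range, $\ip ve=ak-b\nu$ falls from $ak\ge|a'|k$ to $0$. By continuity, some $\nu$ in the range has
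\[
\ip ve=|\ip v{e'}|=:\pi\in[0,ak].
\]
For this $\nu$, both squared distances equal $k^2+\nu^2-(ak-b\nu)^2=(bk+a\nu)^2$, and $bk+a\nu=(k-a\pi)/b$. The function $r\mapsto(k-r\pi)/\sqrt{1-r^2}$ has derivative $(rk-\pi)/(1-r^2)^{3/2}$, which is nonnegative on $[a,a_0]$. Thus $(k-a\pi)/b\le(k-a_0\pi)/b_0$, which proves \eqref{eq:goal}. The norm of $v$ is bounded because $\nu\le1/b_0$.
\end{proof}

We can now show that a close pair survives one step with constant probability, whatever else its two processors hold.

\begin{lemma}\label{lem:step}
Let $S$ and $S'$ be subsets of batches, and let $x\in S$ and $y\in S'$ be close. Run \filname{} on $S$ and on $S'$ with the same $g_1,\dots,g_F$. With probability at least $1/3$, some $i$ has $x\in S_i$ and $y\in S'_i$.
\end{lemma}
\begin{proof}
Take $v$ from Lemma~\ref{lem:geometry}. Let $G$ be the set of vectors $g=Tv+\xi$ such that
\begin{enumerate}
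\item[(i)] $\|P_x\xi\|\le4$, $\|P_y\xi\|\le4$ and $\ip\xi v\le2\|v\|$;
\item[(ii)] at most $20\theta|S|+10C\Delta$ records of $S$ have a residual $u$ with $\ip gu\ge t$, and likewise for $S'$.
\end{enumerate}
Let $\xi$ be a standard Gaussian vector. Then (i) fails with probability at most $2e^{-8}+e^{-2}$. By Lemma~\ref{lem:axes} with $w=v/\|v\|$, all but $\theta|S|+C\Delta$ records of $S$ have $\ip{Tv}u\le1$. Each of these has $\ip gu\ge t$ with probability at most $\theta$. The expected count in (ii) is therefore at most $2\theta|S|+C\Delta$, and by Markov's inequality (ii) fails with probability at most $2/10$. So $\Pr[Tv+\xi\in G]\ge1/2$.

Let $i^*=2\exp(T^2\|v\|^2/2+2TV)$, and note that $2\le i^*\le F$. For a standard Gaussian vector $g$, a change of measure gives
\[
\Pr[g\in G]=\E_\xi\Big[1_G(Tv+\xi)\,e^{-T^2\|v\|^2/2-T\ip\xi v}\Big]\ge\frac1{i^*}.
\]
Hence some $i\le i^*$ has $g_i\in G$, with probability at least $1-e^{-1/2}>0.39$. For this $i$, we have $\ip{g_i}{u_x}\ge T-4=t$ and
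\[
\|P_xg_i\|^2\ge T^2\|P_xv\|^2-8TV\ge T^2(\|v\|^2-\bar\rho)-8TV .
\]
The last inequality gives $R\exp(\|P_xg_i\|^2/2)\ge i^*$. So $x$ passes \eqref{eq:test}, and by the same argument so does $y$. By (ii), line~\ref{line:cap} discards neither $S_i$ nor $S'_i$.

It remains to account for line~\ref{line:copies}. Since $\Pi_x$ is a plane, $\|P_xg_i\|^2/2$ is a standard exponential variable. The second test in \eqref{eq:test} thus holds with probability $\min\{1,R/i\}$, and $\E|I_x|\le R(1+\ln F)$. So each of $x$ and $y$ is discarded in line~\ref{line:copies} with probability at most $1/100$. As $0.39-0.02>1/3$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:sets}
For any $B\ge1$, the final survival sets of Algorithm~\ref{alg:main} have the following properties.
\begin{enumerate}
\item[(a)] Each set has $O(n/B+\Delta)$ records.
\item[(b)] Each record lies in $O(B^{\rho+\eps}\log N)$ sets.
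\item[(c)] With probability at least $1-N^{-3}$, the two records of a given close pair lie in sets with the same label.
\end{enumerate}
\end{lemma}
\begin{proof}
By line~\ref{line:cap} of Algorithm~\ref{alg:filter} and \eqref{eq:key}, a final set has at most $(20\theta)^Kn+20C\Delta$ records, which gives (a). By line~\ref{line:copies}, a record lies in at most $JR_1^K=O((3R_1)^K\log N)$ sets, and \eqref{eq:key} gives (b).

For (c), fix $j$ and condition on the first $h-1$ steps. If the two records lie in sets with a common label, apply Lemma~\ref{lem:step} to those two sets and the fresh vectors of step $h$. The records again share a label with probability at least $1/3$. Each $j$ therefore succeeds with probability at least $3^{-K}$, independently, and $(1-3^{-K})^J\le N^{-3}$.
\end{proof}

Assigning the labels at random now gives the main upper bound.

\begin{theorem}\label{thm:upper}
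Fix $0<\sigma<\tau<1$ and $\eps>0$. In any dimension, with probability $1-O(1/N)$, all close pairs can be reported in one round with a load of
\begin{enumerate}
\item[(a)] $O(N\log N/p^{\lambda_D-\eps})$ records under (D), if $N\ge\Delta p^2$;
\item[(b)] $O(N\log N/p^{\lambda_T-\eps})$ records under (T), if $N\ge p^3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run \algname{} with $B=p^\lambda$, so that $B^{1+\rho}=p$. Correctness follows from Lemma~\ref{lem:sets}(c) and a union bound.

Condition on the survival sets. Let the weight of a label be the total size of the sets that carry it, over all processors. By Lemma~\ref{lem:sets}, each weight is $O(N/B+\Delta p)$, and the weights sum to $O(NB^{\rho+\eps}\log N)$. The labels are assigned independently and uniformly. By a Chernoff bound, with probability $1-O(1/N)$ every processor receives
\[
O\Big(\frac{NB^{\rho+\eps}\log N}p+\Big(\frac NB+\Delta p\Big)\log N\Big)=O\Big(\Big(\frac N{p^{\lambda-\eps}}+\Delta p\Big)\log N\Big)
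\]
records. In both cases $\Delta p\le N/p$. Under (T), the broadcast takes place in the same round and adds $2N/p$ to the load.

If $\sigma\ge\tau^2$ under (T), use hash-join instead. Split the processors into $\lfloor\sqrt p\rfloor$ groups, and send each pair of groups to its own processor. The load is $O(N/\sqrt p)$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We now allow a message to be any bit string computed from the sender's batch and the random coins. The idea is that a message of $\ell$ bits can noticeably depend on only $O(\ell)$ records, and that a receiver cannot name a planted pair unless its view noticeably depends on both endpoints.

Let $X_1,\dots,X_n$ be independent, and let $W$ be a bit string determined by them. Write $\mu(w)=\Pr[W=w]$ and $\mu_a(w\mid x)=\Pr[W=w\mid X_a=x]$. Say that position $a$ is {\em exposed} if $|W|\ge n$ or $\mu_a(W\mid X_a)>2\mu(W)$.

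\begin{lemma}\label{lem:exposed}
The expected number of exposed positions is at most $9\,\E\min\{|W|,n\}+4$.
\end{lemma}
\begin{proof}
Let $W'=W$ if $|W|<n$, and let $W'=0^n$ otherwise. Put $\ell=\E|W'|=\E\min\{|W|,n\}$. Outcomes with $|W|\ge n$ contribute $n\Pr[|W|\ge n]\le\ell$.

Let $f$ be the density of the law of $(X_a,W')$ with respect to the product of its marginals, and let $\E_\times$ denote expectation under that product. The function $f\ln f-f+1$ is nonnegative, and it is at least $(\ln2-\frac12)f$ when $f\ge2$. Measuring information in bits,
\[
I(X_a;W')\ln2=\E_\times[f\ln f-f+1]\ge(\ln2-\tfrac12)\Pr[f(X_a,W')>2].
\]
So the probability that $a$ is exposed and $|W|<n$ is at most $4I(X_a;W')$. By independence, $\sum_aI(X_a;W')$ is at most the entropy of $W'$. This is at most $2\ell+1$, because bit strings $w$ have a prefix-free encoding of length $2|w|+1$.
\end{proof}

Call a random triple $(Z,X,Y)$ a {\em $\kappa$-source} if, for every $z$ and all functions $\phi,\psi$ with values in $[0,1]$,
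\begin{equation}\label{eq:hyper}
\E[\phi(X)\psi(Y)\mid Z=z]\le\big(\E[\phi(X)\mid Z=z]\cdot\E[\psi(Y)\mid Z=z]\big)^{1/(1+\kappa)}.
\end{equation}
We obtain sources from the two-function hypercontractivity theorem of Bonami and Nelson (see~\cite[Chapters 9--11]{OD}). Suppose that $U,U'$ are uniform in $\{\pm1\}^d$, or are jointly Gaussian and standard in $\mathbb R^d$, and that the pairs $(U_i,U'_i)$ are independent with correlation $\kappa\in[0,1]$. The theorem states that $\E[\phi(U)\psi(U')]\le\|\phi\|_{1+\kappa}\|\psi\|_{1+\kappa}$. For $[0,1]$-valued functions, the right side is at most $(\E\phi\cdot\E\psi)^{1/(1+\kappa)}$.

Take $p$ even (odd $p$ changes only the constants). Call half of the processors {\em left} and the others {\em right}, and use positions as identifiers. A source defines three input distributions, where $a$ is a left position and $b$ is a right position.
\begin{itemize}
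\item $\mathcal P_0$: Draw $Z$. Given $Z$, the left records are independent draws of $X$. The right records are independent draws from the marginal law of $Y$, independent of everything else.
\item $\mathcal P_{ab}$: As in $\mathcal P_0$, but the record $Y_b$ is drawn from the law of $Y$ given $Z$ and $X=X_a$.
\item $\mathcal P_b$: As in $\mathcal P_0$, but $Y_b$ is drawn from the law of $Y$ given $Z$ alone.
\end{itemize}

\begin{lemma}\label{lem:source}
Fix $0\le\kappa<1$ and a $\kappa$-source. Let $p$ be sufficiently large and $N\ge p^2$. Suppose that a one-round protocol has load at most $L$ bits with probability at least $0.85$ under $\mathcal P_0$. Suppose also that under every $\mathcal P_{ab}$, its output is exactly the pair $(a,b)$ with probability at least $0.85$. Then $L=\Omega(N/p^{(1+\kappa)/2})$, where the constants depend only on $\kappa$.
\end{lemma}
\begin{proof}
Let $\omega$ denote all the coins, and let $W_{ij}$ be the message from processor $i$ to processor $j$. For fixed $\omega$, define when a position of processor $i$ is {\em exposed to $j$} by applying the definition above to $W_{ij}$ under $\mathcal P_0$. If $i$ is a left processor, do this conditionally on $Z$. All positions held by $j$ count as exposed to $j$. Let $O_{jab}$ be the event that $j$ outputs $(a,b)$ and nothing else. A correct output under $\mathcal P_{ab}$ implies $O_{jab}$ for some $j$.

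\smallskip\noindent{\em Both endpoints must be exposed.}
Fix $\omega$, and let $i\ne j$ hold position $b$. Under $\mathcal P_{ab}$, condition on $Z$, on $Y_b$, and on all batches except that of $i$. Then $W_{ij}$ has law $\mu_b(\cdot\mid Y_b)$, which is at most $2\mu$ on the messages that do not expose $b$. The other batches have the same law as under $\mathcal P_0$, where $W_{ij}$ is independent of them and has law $\mu$. Therefore
\[
\mathcal P_{ab}[O_{jab}\text{ and $b$ is not exposed to $j$}]\le2\,\mathcal P_0[O_{jab}].
\]
Next let $i\ne j$ hold $a$, and condition on $Z$, on $X_a$, and on the other batches. Together with $Z$, these batches have the same law as under $\mathcal P_b$, where they are independent of $W_{ij}$ given $Z$. The same argument gives
\[
\mathcal P_{ab}[O_{jab}\text{ and $a$ is not exposed to $j$}]\le2\,\mathcal P_b[O_{jab}].
\]
For fixed $j$ and $b$, the events $O_{jab}$ are disjoint. So each right side averages to at most $4/N$ over $a$. Summing over $j$, we conclude that for uniform $a$ and $b$,
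\begin{equation}\label{eq:both}
\Pr[\text{$a$ and $b$ are exposed to a common processor}]\ge0.85-8p/N .
\end{equation}

\smallskip\noindent{\em Joint exposure is rare.}
Given $\omega,Z,X_a,Y_b$, the exposures of $a$ and of $b$ to $j$ are independent, because they depend on the remaining records of different batches. Denote their probabilities by $\phi_{ja}(X_a)$ and $\psi_{jb}(Y_b)$. Let $A_j$ be the average over $a$ of $\E[\phi_{ja}(X)\mid Z]$, and let $B_j$ be the average over $b$ of $\E[\psi_{jb}(Y)\mid Z]$. By \eqref{eq:hyper} and concavity, the event in \eqref{eq:both} has probability at most
\begin{equation}\label{eq:sum}
\sum_{j=1}^p(A_jB_j)^{1/(1+\kappa)}
\end{equation}
given $(\omega,Z)$. Under $\mathcal P_0$, the number $A_j$ is the expected fraction of left positions exposed to $j$ given $(\omega,Z)$. The number $\E_ZB_j$ is the expected fraction of right positions exposed to $j$ given $\omega$.

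Let $\ell_{ij}=\min\{|W_{ij}|,n\}$ for $i\ne j$, and let $\ell_{jj}=n$. Put $m_j=\sum_i\E[\ell_{ij}\mid\omega,Z]$ under $\mathcal P_0$. Call $(\omega,Z)$ {\em balanced} if $m_j\le8(L+n)$ for all $j$. Given $(\omega,Z)$, the variables $\ell_{1j},\dots,\ell_{pj}$ are independent, so their sum has variance at most $nm_j$. If $m_j>8(L+n)$, then by Chebyshev's inequality the sum exceeds $m_j/2>L+n$ with probability at least $1/2$, and then $j$ receives more than $L$ bits. So $(\omega,Z)$ is unbalanced with probability at most $0.3$.

Let $\ell=(72(L+n)+4p)\cdot2/N$. If $(\omega,Z)$ is balanced, then Lemma~\ref{lem:exposed} gives $A_j\le\ell$ for all $j$. It also gives $\E_ZB_j\le\ell$ for this $\omega$, because the contribution of the right processors to $m_j$ does not depend on $Z$. By Markov's inequality, the probability that $(\omega,Z)$ is balanced and $\frac1p\sum_jB_j>10\ell$ is at most $0.1$. For the remaining balanced outcomes, concavity bounds \eqref{eq:sum} by $p(10\ell^2)^{1/(1+\kappa)}$. Comparing with \eqref{eq:both},
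\[
0.85-8p/N\le0.4+p\,(10\ell^2)^{1/(1+\kappa)} .
\]
Hence $L+n+p=\Omega(N/p^{(1+\kappa)/2})$. The lemma follows because $p\le n=N/p$ and $\kappa<1$.
\end{proof}

Call a protocol {\em record-wise} if it forwards each record whole, to a set of processors determined by that record, its position and the coins, and each processor outputs the close pairs among the records it has. LSF-Join and the local algorithms of~\cite{BR} have this form.

\begin{theorem}\label{thm:lower}
Fix $0<\sigma<\tau<1$ and $\eps>0$. Let $p$ be sufficiently large and $N\ge p^2$. Suppose that on every input satisfying the promise, with probability at least $0.9$, a one-round protocol is correct and has load at most $L$ bits.
\begin{enumerate}
\item[(a)] Under (D) with $\Delta=2$, we have $L=\Omega(N/p^{\lambda_D+\eps})$. If $\sigma>1/2$, this holds even when the records are sets of equal size.
\item[(b)] Under (T), we have $L=\Omega(N/p^{\lambda_T+\eps})$.
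\item[(c)] Under (D) with $\Delta=2$, a record-wise protocol has $L=\Omega(N/p^{\lambda_T+\eps})$.
\end{enumerate}
These bounds hold already for records with $O(\log N)$ coordinates of $O(\log N)$ bits each.
\end{theorem}
\begin{proof}
We may assume that $\eps$ is small. Let $d$ be a sufficiently large multiple of $\log N$. In each construction below, standard tail bounds put all pairwise similarities within an arbitrarily small constant of the stated values, with probability at least $0.99$.

(a) Let $\kappa=\kappa_D+2\eps$. Let $Z$ be constant, and let $X,Y$ be $\kappa$-correlated uniform vectors in $\{\pm1\}^d$. Choose $0<\sigma_0<\sigma$ with $\sigma_0+(1-\sigma_0)\kappa>\tau$, and represent a vector $U\in\{\pm1\}^d$ by the record $(\sqrt{\sigma_0},\sqrt{(1-\sigma_0)/d}\;U)$. The planted pair has similarity about $\sigma_0+(1-\sigma_0)\kappa$, and every other pair has similarity about $\sigma_0$. So the planted pair is close and no other pair is related. Lemma~\ref{lem:source} applies.

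If $\sigma>1/2$, take $\sigma_0\ge1/2$ and represent $U$ instead by the set $\{(i,U_i):i\in[d]\}$ together with a fixed core. If the core makes up a $2\sigma_0-1+o(1)$ fraction of each set, the similarities are as before.

(b) Let $\kappa=\kappa_T+2\eps$. Choose $\alpha>0$ with $\alpha^2$ slightly below $\min\{\sigma,\tau^2\}$, so that
\[
\gamma:=\sqrt{\alpha^2+s^2\kappa^2}>\tau,\qquad\text{where } s=\sqrt{1-\alpha^2}.
\]
Let $Z,U,U'$ be standard Gaussian vectors in $\mathbb R^d$, with $U,U'$ being $\kappa$-correlated and independent of $Z$. Set
\[
X=\alpha Z+sU,\qquad Y=(\alpha Z+s\kappa U')/\gamma .
\]
This is a $\kappa$-source. The records are these vectors, rounded and normalized, so a protocol on the records is also a protocol on the vectors.

Two left records have similarity about $\alpha^2<\sigma$. A right record that is not planted has similarity about $0$ with every other record. Under $\mathcal P_{ab}$, the record $Y_b$ has similarity about $\gamma>\tau$ with $X_a$, and about $\alpha^2/\gamma<\tau$ with the other left records. So $(a,b)$ is the only close pair, and at most $N/2$ pairs are related. Under $\mathcal P_0$ no pair is related. Lemma~\ref{lem:source} applies.

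(c) Use the source from (b). An input from $\mathcal P_0$ satisfies (D) with probability at least $0.99$, which gives the load hypothesis of Lemma~\ref{lem:source}. Now draw an input from $\mathcal P_{ab}$, and replace every record other than $X_a$ and $Y_b$ by an independent random direction. With probability at least $0.99$, the result satisfies (D) and $(a,b)$ is close. So these two records meet with probability at least $0.89$. For a record-wise protocol, the replacement does not affect whether they meet. Under $\mathcal P_{ab}$ the output is therefore exactly $(a,b)$ with probability at least $0.88$, and Lemma~\ref{lem:source} applies.
\end{proof}

\section{Optimizations}

This section reduces the local work, extends the results to other distances and to smaller batches, and measures the value of a second round.

\subsection{Filtering Again to Speed Up Processing}

A receiver need not compare all of its records. We count exact real operations, and we charge $\poly(M)$ for an eigendecomposition in dimension $M$.

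\begin{theorem}\label{thm:work}
If $\Delta=O(1)$, the guarantee of Theorem~\ref{thm:upper}(a) can be achieved with work $O(M\cdot N^{1+\rho_D+\eps}/p)$ per processor.
\end{theorem}
\begin{proof}
For filtering, use a shared random projection to $O(\log N)$ dimensions. With probability $1-1/N$, this changes all similarities by at most an arbitrarily small constant~\cite{JL}, which we absorb into $\eps$. Pairs are still verified on the original records. The procedure of Lemma~\ref{lem:axes} makes a constant number of passes, and $F$ is constant. So \filname{} runs in time $|S|\poly(\log N)$.

A receiver with $L$ records treats them as one batch and builds survival sets with $B=L$ and fresh coins. By Lemma~\ref{lem:sets}, these sets have constant size and total size $O(L^{1+\rho+\eps}\log N)$. With high probability, every close pair lies in one of them. The work is at most $M\cdot L^{1+\rho+\eps}\poly(\log N)$, and the sender's work obeys the same bound when $L$ is the load bound of Theorem~\ref{thm:upper}. Substitute that value, use $\lambda(1+\rho)=1$, and rescale $\eps$.
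\end{proof}

\subsection{Euclidean and Hamming Distance}

For $1\le q\le2$ and $c>1$, call two points close if their $\ell_q$ distance is at most $r$, and related if it is less than $cr$. Hamming distance is the case $q=1$.

\begin{theorem}\label{thm:lq}
Let $\lambda=1-\frac1{2c^q}$. Under (D), with $\Delta\ge2$ and $N\ge\Delta p^2$, a one-round load of $O(N\log N/p^{\lambda-\eps})$ records is sufficient. For large $p$, a load of $\Omega(N/p^{\lambda+\eps})$ bits is necessary, even on $\{\pm1\}^{O(\log N)}$.
\end{theorem}
\begin{proof}
Let $w$ have independent symmetric $q$-stable coordinates, scaled so that $\E\cos\ip w{x-y}=\exp(-\gamma\|x-y\|_q^q/r^q)$ for a small constant $\gamma>0$. As in~\cite{RR}, take $d=O(\log N)$ shared copies of $w$ and map $x$ to the unit vector $d^{-1/2}(\cos\ip{w_i}x,\sin\ip{w_i}x)_{i\le d}$. For any constant $\delta>0$, Hoeffding's inequality shows that with high probability, close pairs get similarity at least $\tau=e^{-\gamma}-\delta$ and unrelated pairs get similarity at most $\sigma=e^{-\gamma c^q}+\delta$. As $\delta\to0$ and then $\gamma\to0$, the value $\lambda_D=1-\frac{1-\tau}{2(1-\sigma)}$ tends to $\lambda$. Route the original points according to their images, using Theorem~\ref{thm:upper}.

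For the lower bound, apply Lemma~\ref{lem:source} to $\kappa$-correlated vectors in $\{\pm1\}^d$ with $\kappa=1-c^{-q}+2\eps$. The planted pair differs in about $(1-\kappa)d/2$ coordinates, and all other pairs differ in about $d/2$. The ratio of the corresponding $\ell_q$ distances exceeds $c$, so a suitable $r$ makes the planted pair close and all other pairs unrelated.
\end{proof}

\subsection{Combining \algname{} with Hash-Join}

When batches are too small to shrink by a factor of $p^{\lambda}$, we can filter as far as possible and use hash-join for the rest. For constant $\Delta$, this beats hash-join polynomially whenever $N\ge p^{1+\Omega(1)}$. We do not claim that this bound is tight.

\begin{theorem}\label{thm:small}
Under (D), suppose that $B=n/\Delta$ lies in $[1,p^{\lambda_D}]$. With probability $1-O(1/N)$, all close pairs can be reported in one round with load
\[
O\Big(\frac N{\sqrt p}\cdot B^{-(1-\rho_D)/2+\eps}\log N\Big).
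\]
\end{theorem}
\begin{proof}
Let $p'=\lfloor B^{1+\rho}\rfloor\le p$, and split the processors into $h=\lfloor\sqrt{p/p'}\rfloor$ nearly equal groups. Give each pair of groups, including each group paired with itself, its own $p'$ receivers. Both groups send their survival sets to these receivers by hashing the labels. By Lemma~\ref{lem:sets}, each label has weight $O(\Delta p/h)$ within a pair of groups, and the expected load is $O((N/h)B^{\rho+\eps}\log N/p')=O((\Delta p/h)B^\eps\log N)$. Since $\Delta p/h=O((N/\sqrt p)B^{-(1-\rho)/2})$, a Chernoff bound finishes the proof.
\end{proof}

\subsection{When a Second Round Is Available}

The hard input under (T) contains a record that is related to many others without its processor knowing it. One extra round removes this obstacle.

\begin{theorem}\label{thm:two}
Under (T) with $N\ge p^3$, two rounds suffice to report all close pairs with load $O(N\log N/p^{\lambda_D-\eps})$, with probability at least $0.9$. By Theorem~\ref{thm:lower}(b), the exponent $\lambda_D$ cannot be reached in one round.
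\end{theorem}
\begin{proof}
In the first round, broadcast each record independently with probability $\min\{1,3\ln N/p\}$. Each processor then marks those of its records that are related to a broadcast record other than themselves. With probability $1-O(1/N)$, every record related to at least $p$ others is marked, so the unmarked records satisfy (D) with $\Delta=p$. By (T), the expected number of broadcast or marked records is $O(N\log N/p)$. By Markov's inequality, a bound of this order holds with probability $0.99$. In the second round, broadcast the marked records and run \algname{} on the others.
\end{proof}

\section{Conclusion}

We have determined the load exponent of one-round cosine similarity join at every pair of thresholds, under two natural promises. Processors that adapt to their own batches reach the exponent of centralized data-dependent hashing, and no encoding of the messages does better. Protocols that route each record on its own are polynomially worse.

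Three questions remain. The first is the exact exponent for sparse sets at small $\sigma$, where filters such as those of~\cite{CP,AK} may help. The second is the exact exponent when batches are small, and in particular when $p=\Theta(N)$. The third is practical: the constant in Lemma~\ref{lem:axes} is very large, we have run no experiments, and it would be useful to know whether a cheap clustering step captures most of the gain on real data.

\end{document}
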